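\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hps}{h_{\mathrm{ps}}}
\newcommand{\hs}{h_{\mathrm{s}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the upper bound for\\ practical stabilization entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For control systems that are continuously differentiable in the state, with
compact control range and compact initial and target sets, Colonius and Hamzi
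bound the practical stabilization entropy by the dimension times a bound for the
Jacobian, provided that every initial state can be practically stabilized. A
short proof is given. It truncates the distance between two trajectories, and
needs no cut-off of the vector field, no exit time, and no convexity. The same
argument gives their upper bound for exponential stabilization and shows that
the Jacobian matters only near the target. Their lower bound for general
$\mathcal{KL}$-functions is reproved for compact control ranges. Their lower
bound for exponential $\mathcal{KL}$-functions and their formula for linear
systems fail for the practical entropy, and corrected statements are proved.
\end{abstract}

\noindent\textbf{Keywords:} practical stabilization, stabilization entropy,
Gronwall inequality

\noindent\textbf{MSC 2020:} 93D15, 37B40, 94A17.

\section{Introduction}

This paper simplifies the proof of an entropy bound for practical stabilization
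due to Colonius and Hamzi \cite{CH}. Entropy here means the exponential growth
rate of the number of open-loop controls required for a task on longer and longer
time intervals. The model for this notion is the invariance entropy of Colonius
and Kawan \cite{CK}, which was preceded by the feedback entropy of Nair, Evans,
Mareels and Moran \cite{NEMM}; see also the monograph by Kawan \cite{Kawan}.
Colonius \cite{Col} treats exponential stabilization, Liberzon and Mitra
\cite{LM} and Chong \cite{Chong} treat state estimation, and Sibai and Mallada
\cite{SM} treat recurrence.

We take \cite[Theorem 3.1]{CH} as the main theorem of that paper. (Theorem
numbers and comments on \cite{CH} refer to its arXiv version.) It concerns a
system $\dot x=f(x,u)$ in $\R^d$ with compact control range and with $f$ and
$f_x$ continuous. Suppose that each point of a compact set $\Gamma$ can be
steered towards a compact set $\Lambda$ at a prescribed rate, up to an error
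$\eps$. Then the entropy for the error $2\eps$ is at most $L_\eps d$, where
$L_\eps$ is the maximum of $\|f_x\|$ over an explicit compact neighborhood of
$\Lambda$ and all control values.

The proofs of such bounds, ours included, descend from the classical estimate for
the topological entropy of a Lipschitz map, cf.\ Katok and Hasselblatt
\cite[Chapter 3]{KH}: one chooses an exponentially fine net of initial states and
compares nearby trajectories. The difficulty is that $L_\eps$ controls $f_x$ only
on a set which need not be convex and which the nearby trajectories may leave.
In \cite[Theorem 3.3]{Col} a global Lipschitz constant is used instead. The proof
in \cite{CH}, modeled on \cite[Theorem 4.2]{CK}, multiplies $f$ by a cut-off
function and works with a second control system and a second kind of spanning
set. The shortest related proof known to us is that of \cite[Theorem 3]{SM}. It
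needs no cut-off, but takes the Lipschitz constant over a convex hull. The usual
way to reach the constant $L_\eps$ from there would be to stop the nearby
trajectory when it first leaves a tube around the reference trajectory, and then
to show that it does not leave too early.

Here we truncate the distance between the two trajectories. For $\eta>0$ the
function
\[
w(t)=\min\{\eta,\|x(t)-y(t)\|\}
\]
satisfies $\dot w\le Lw$ almost everywhere as soon as $L$ bounds $\|f_x\|$ within
distance $\eta$ of $y(\cdot)$. Nothing has to be known about the position of
$x(\cdot)$, so the separate localization step disappears. It only remains to count
the cubes of a grid. Differentiating a concave function of the distance between
solutions is a familiar device in the theory of differential equations, see
Crippa and De Lellis \cite{CDL}; our contribution is its use for these entropy
bounds.

The paper is organized as follows. Section~\ref{sec:notions} recalls the
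definitions. In Section~\ref{sec:bounds}, Lemma~\ref{lem:trunc} and the proof of
Theorem~\ref{thm:main} make up the entire proof of the main theorem. The rest of
that section treats exponential stabilization, sharper constants, and lower
bounds. Section~\ref{sec:appl} discusses linear systems and two examples. They
show that the bounds are attained, and that \cite[Theorems 3.4(ii) and 5.1]{CH}
are false as stated for the practical entropy. Section~\ref{sec:concl} returns to
two questions raised in \cite{CH}.

\medskip
\noindent\textbf{Notation.} We fix any norm on $\R^d$ and use the induced norm for
matrices. Lebesgue measure is denoted by $\vol$. A continuous function
$\zeta:[0,\infty)^2\to[0,\infty)$ is a $\mathcal{KL}$-function if each
$\zeta(\cdot,t)$ vanishes at $0$ and increases strictly, and each $\zeta(r,\cdot)$
with $r>0$ decreases strictly to $0$. It is \emph{exponential} if
$\zeta(r,t)=e^{-\alpha t}Mr$ with $\alpha>0$ and $M\ge1$.

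\section{Entropy notions}\label{sec:notions}

Throughout, the control system is
\begin{equation}\label{sys}
\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U\subset\R^m,
\end{equation}
where $f$ and $f_x=\partial f/\partial x$ are continuous on $\R^d\times\R^m$. The
set $\cU$ of controls consists of the essentially bounded measurable functions on
$[0,\infty)$ with values in $U$. As in \cite{CH}, the solution $\varphi(t,x,u)$
with initial value $x\in\R^d$ and control $u\in\cU$ is assumed to exist for all
$t\ge0$. We fix nonvoid compact sets $\Gamma,\Lambda\subset\R^d$ and a
$\mathcal{KL}$-function $\zeta$, and write
\[
|x|_\Lambda:=\min_{z\in\Lambda}\|x-z\|,\qquad
N_r:=\{x\in\R^d : |x|_\Lambda\le r\},\qquad
\kappa:=\max_{x\in\Gamma}|x|_\Lambda .
\]
The following notions are those of \cite[Definition 2.2]{CH}.

\begin{definition}
Let $\tau,\eps>0$. A set $\mathcal S\subset\cU$ is \emph{practically
$(\tau,\eps)$-spanning} if each $x\in\Gamma$ admits $u\in\mathcal S$ such that
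\begin{equation}\label{span}
|\varphi(t,x,u)|_\Lambda\le\zeta(|x|_\Lambda+\eps,t)+\eps
\quad\text{for }t\in[0,\tau].
\end{equation}
Let $r_{\mathrm{ps}}(\tau,\eps)$ be the least cardinality of such a set, or
$\infty$ if there is no finite one. The \emph{$\eps$-practical stabilization
entropy} and the \emph{practical stabilization entropy} are
\[
\hps(\eps):=\limsup_{\tau\to\infty}\frac1\tau\log r_{\mathrm{ps}}(\tau,\eps),
\qquad \hps:=\lim_{\eps\to0}\hps(\eps).
\]
Omitting the last summand $\eps$ in \eqref{span} defines in the same way the
\emph{$(\tau,\eps)$-spanning} sets, the \emph{$\eps$-stabilization entropy}
$\hs(\eps)$, and the \emph{stabilization entropy} $\hs$.
\end{definition}

The limits for $\eps\to0$ exist in $[0,\infty]$ by monotonicity. The dependence on
$\zeta,\Gamma,\Lambda$ is suppressed in the notation.

\section{Bounds for the entropies}\label{sec:bounds}

We begin with the upper bounds. For compact $U$ and $r,\eps\ge0$ put
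\[
\ell(r):=\max_{(x,v)\in N_r\times U}\|f_x(x,v)\|,\qquad
\rho_\eps:=\zeta(\kappa+\eps,0)+\eps,\qquad L_\eps:=\ell(\rho_\eps).
\]
These are the constants $L_\eps$ of \cite{CH}. The function $\ell$ is
nondecreasing, and it is right continuous by compactness and continuity of $f_x$.

\begin{lemma}\label{lem:trunc}
Let $U$ be compact, $r\ge0$, and $\eta>0$. Let $x(\cdot)$ and $y(\cdot)$ solve
\eqref{sys} with the same control $u$, and suppose that $y(t)\in N_r$ for
$t\in[t_0,t_1]$. Then $w(t):=\min\{\eta,\|x(t)-y(t)\|\}$ satisfies
\[
w(t_1)\le e^{\ell(r+\eta)(t_1-t_0)}\,w(t_0).
\]
\end{lemma}

\begin{proof}
Since $w$ is absolutely continuous, it suffices to show
$\dot w(t)\le\ell(r+\eta)w(t)$ at those $t\in(t_0,t_1)$ where $w$ is
differentiable and both solutions satisfy \eqref{sys}. If $w(t)=\eta$, then $w$
has a maximum at $t$, so $\dot w(t)=0$. If $w(t)<\eta$, then $w=\|x-y\|$ near $t$
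and the segment from $y(t)$ to $x(t)$ lies in $N_{r+\eta}$. The mean value
inequality on this segment gives
\[
\dot w(t)\le\|f(x(t),u(t))-f(y(t),u(t))\|\le\ell(r+\eta)\,w(t).\qedhere
\]
\end{proof}

The next theorem is \cite[Theorem 3.1]{CH}, except that the inequality in the
hypothesis need not be strict.

\begin{theorem}\label{thm:main}
Consider system \eqref{sys} with compact control range $U$.

\textup{(i)} Let $\eps>0$ and suppose that each $y\in\Gamma$ admits a control
$u_y\in\cU$ with
\begin{equation}\label{hyp-ps}
|\varphi(t,y,u_y)|_\Lambda\le\zeta(|y|_\Lambda+\eps,t)+\eps\quad\text{for }t\ge0.
\end{equation}
Then $\hps(2\eps)\le L_\eps d$.

\textup{(ii)} If this hypothesis holds for every $\eps>0$, then $\hps\le L_0d$.
\end{theorem}

\begin{proof}
(i) Let $0<\eta\le\eps$ and $L:=\ell(\rho_\eps+\eta)$. Given $\tau>0$, take a grid
of cubes of diameter $\delta:=\frac\eta2e^{-L\tau}$ and select one point of
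$\Gamma$ in every cube that meets $\Gamma$. Since $\Gamma$ is bounded, this
selects $O(e^{Ld\tau})$ points as $\tau\to\infty$.

Let $x\in\Gamma$ and let $y$ be the point selected in its cube. By \eqref{hyp-ps}
the trajectory $\varphi(\cdot,y,u_y)$ stays in $N_{\rho_\eps}$. Hence
Lemma~\ref{lem:trunc} gives, for $t\in[0,\tau]$,
\begin{equation}\label{close}
\min\{\eta,\|\varphi(t,x,u_y)-\varphi(t,y,u_y)\|\}\le e^{Lt}\delta\le\eta/2 .
\end{equation}
The minimum must therefore be its second entry. So the two trajectories, and in
particular $x$ and $y$, are within $\eps/2$ of each other, and for $t\in[0,\tau]$
\begin{equation}\label{tri-ps}
|\varphi(t,x,u_y)|_\Lambda\le\zeta(|y|_\Lambda+\eps,t)+\eps+\tfrac\eps2
\le\zeta(|x|_\Lambda+2\eps,t)+2\eps .
\end{equation}
Thus the controls of the selected points are practically $(\tau,2\eps)$-spanning,
and $\hps(2\eps)\le Ld$. Now let $\eta\to0$.

(ii) Let $\eps\to0$ in (i); then $\rho_\eps\downarrow\rho_0$ and $L_\eps\to L_0$.
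\end{proof}

A finer grid gives \cite[Theorem 3.2]{CH}. The constant called $L_0^{\mathrm s}$
there is $\ell(M\kappa)=L_0$.

\begin{theorem}\label{thm:exp}
Consider system \eqref{sys} with compact $U$ and an exponential
$\mathcal{KL}$-function $\zeta(r,t)=e^{-\alpha t}Mr$. Suppose that for every
$\eps>0$ each $y\in\Gamma$ admits a control $u_y\in\cU$ with
\begin{equation}\label{hyp-s}
|\varphi(t,y,u_y)|_\Lambda\le e^{-\alpha t}M(|y|_\Lambda+\eps)
\quad\text{for }t\ge0.
\end{equation}
Then $\hs\le(L_0+\alpha)d$.
\end{theorem}

\begin{proof}
Fix $\eps>0$. Since \eqref{hyp-s} implies \eqref{hyp-ps}, we can use the preceding
construction with $\delta:=\frac\eta2e^{-(L+\alpha)\tau}$. It selects
$O(e^{(L+\alpha)d\tau})$ points. By \eqref{close} the two trajectories are now
within $e^{Lt}\delta\le\frac\eps2e^{-\alpha t}$ of each other for $t\in[0,\tau]$.
As $M\ge1$, it follows that
\begin{equation}\label{tri-s}
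|\varphi(t,x,u_y)|_\Lambda
\le e^{-\alpha t}M(|y|_\Lambda+\eps)+\tfrac\eps2e^{-\alpha t}
\le e^{-\alpha t}M(|x|_\Lambda+2\eps).
\end{equation}
Hence $\hs(2\eps)\le(L+\alpha)d$. Let $\eta\to0$ and then $\eps\to0$.
\end{proof}

Lemma~\ref{lem:trunc} assumes nothing about $x(\cdot)$, so it can be applied on
consecutive time intervals without further checks. This yields constants which
depend on $f_x$ only near the target.

\begin{corollary}\label{cor:local}
Theorems \ref{thm:main} and \ref{thm:exp} hold, under the same hypotheses, with
$\ell(\eps)$ in place of $L_\eps$ and with
$\ell(0)=\max_{\Lambda\times U}\|f_x\|$ in place of $L_0$.
\end{corollary}

\begin{proof}
Given $0<\eta\le\eps$, choose $T>0$ with $\zeta(\kappa+\eps,T)\le\eta$. All
trajectories $\varphi(t,y,u_y)$ lie in $N_{\rho_\eps}$ for $t\le T$ and in
$N_{\eps+\eta}$ for $t\ge T$. Applying Lemma~\ref{lem:trunc} before and after time
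$T$, we bound the minimum in \eqref{close} by $Ce^{Lt}\|x-y\|$, where now
$L:=\ell(\eps+2\eta)$ and $C:=e^{\ell(\rho_\eps+\eta)T}$. Use this $L$ in both
proofs and divide $\delta$ by $C$. Since $C$ does not depend on $\tau$, it does
not affect the exponential growth rates.
\end{proof}

\begin{remark}
If $s$ exceeds the upper box dimension of $\Gamma$, then $\Gamma$ meets only
$O(\delta^{-s})$ cubes of the grid. So the factor $d$ in these bounds may be
replaced by that dimension, which also appears in the proofs in \cite{CH}.
\end{remark}

\begin{remark}
Removing the cut-off function $\theta$ also closes a gap. Formula (3.4) of
\cite{CH} asserts that the Lipschitz constant of $\theta f$ tends to $L_\eps$ when
the layer in which $\theta$ drops from $1$ to $0$ becomes thin. This neglects the
derivative of $\theta$. For $f(x,u)=u$ and $U=[-1,1]$ one has $L_\eps=0$, while
the Lipschitz constant of $\theta f(\cdot,1)=\theta$ tends to infinity.
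\end{remark}

We turn to lower bounds, where $U$ need not be compact. The method is the volume
argument of \cite[Theorem 4.1]{CK}, also used in \cite[Theorem 3.2]{Col} and
\cite[Theorem 3.4]{CH}. We include it to obtain correct counterparts of the upper
bounds. Put
\[
D(r):=\inf_{(x,v)\in N_r\times U}\tr f_x(x,v),\qquad
D(r+):=\lim_{s\downarrow r}D(s).
\]
For compact $U$ the infimum is a minimum and $D(r+)=D(r)$.

\begin{theorem}\label{thm:lower}
Consider system \eqref{sys}. Suppose that $\vol\Gamma>0$ and that $D(r)>-\infty$
for all $r$. Let $\eps>0$.

\textup{(i)} One has $\hps(\eps)\ge D(\eps+)$ and $\hps\ge D(0+)$.

\textup{(ii)} If $\Lambda=\{0\}$ and $\zeta(r,t)=e^{-\alpha t}Mr$ is exponential,
then $\hs\ge\hs(\eps)\ge\alpha d+D(0+)$.
\end{theorem}

\begin{proof}
Let $b(t):=\zeta(\kappa+\eps,t)+\eps$ in case (i) and
$b(t):=\zeta(\kappa+\eps,t)$ in case (ii). If $\mathcal S$ is practically
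$(\tau,\eps)$-spanning, respectively $(\tau,\eps)$-spanning, then $\Gamma$ is
covered by the compact sets
\begin{equation}\label{Gu}
G_u:=\{x\in\Gamma : \varphi(t,x,u)\in N_{b(t)}\text{ for }t\in[0,\tau]\},
\qquad u\in\mathcal S.
\end{equation}
The injective $C^1$-map $\varphi(\tau,\cdot,u)$ sends $G_u$ into $N_{b(\tau)}$. By
Liouville's formula its Jacobian determinant at $x$ is
$\exp\int_0^\tau\tr f_x(\varphi(t,x,u),u(t))\,dt$. Hence
$\vol N_{b(\tau)}\ge\vol G_u\cdot\exp\int_0^\tau D(b(t))\,dt$, and therefore
\[
\frac1\tau\log\#\mathcal S\ \ge\
\frac1\tau\log\frac{\vol\Gamma}{\vol N_{b(\tau)}}
+\frac1\tau\int_0^\tau D(b(t))\,dt .
\]
Let $\tau\to\infty$. In case (i), $b$ decreases strictly to $\eps$, so the two
terms tend to $0$ and $D(\eps+)$. The bound for $\hps$ follows for $\eps\to0$. In
case (ii), $\vol N_{b(\tau)}$ is a constant multiple of $e^{-\alpha d\tau}$, so
the two terms tend to $\alpha d$ and $D(0+)$.
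\end{proof}

\begin{remark}
For compact $U$, assertion (i) is \cite[Theorem 3.4(i)]{CH}. Compactness is not
listed among the hypotheses there, but it is used in the proof. Without it
$D(0+)$ cannot be replaced by $D(0)$, see Subsection~\ref{sub:unbounded}.

In \cite[Theorem 3.4(ii)]{CH} the summand $\alpha d$ is claimed for $\hps(\eps)$
and $\hps$. This is false, see Subsection~\ref{sub:sharp}. The proof there takes
the limit of $\frac1\tau\log\bigl(e^{-\alpha\tau}M(\kappa+\eps)+\eps\bigr)$ to be
$-\alpha$, whereas it is $0$.
\end{remark}

\section{Applications}\label{sec:appl}

In this section $\Lambda=\{0\}$ and $\zeta(r,t)=e^{-\alpha t}Mr$ with $\alpha>0$
and $M\ge1$.

\subsection{Linear systems}

For linear systems the grid can be adapted to the eigenspaces, and both entropies
can be computed. The formula for $\hs$ goes back to \cite[Theorem 4.2]{Col}. The
formula for $\hps$ is the one known for invariance entropy \cite{CK}.

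\begin{theorem}\label{thm:linear}
Consider $\dot x=Ax+Bu$ with any control range $U$, and let
$\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, repeated according to
algebraic multiplicity. Suppose that $\vol\Gamma>0$ and that for every $\eps>0$
each $y\in\Gamma$ admits a control with \eqref{hyp-s}. Then, for every $\eps>0$,
\[
\hps(\eps)=\hps=H(0)\quad\text{and}\quad\hs(\eps)=\hs=H(\alpha),
\quad\text{where }H(a):=\sum_{i=1}^d\max\{0,a+\operatorname{Re}\lambda_i\}.
\]
\end{theorem}

\begin{proof}
Put $a=0$ for $\hps$ and $a=\alpha$ for $\hs$, and let $F:=A+aI$. For every
control $u$,
\[
\varphi(t,x,u)-\varphi(t,y,u)=e^{-at}e^{Ft}(x-y).
\]
For the upper bound let $\gamma>0$ and
$c_i:=\max\{0,a+\operatorname{Re}\lambda_i\}+\gamma$. A suitably ordered real
Jordan basis $v_1,\dots,v_d$ of $A$ satisfies $\|e^{Ft}v_i\|\le Ce^{c_it}$ for
some $C>0$ and all $t\ge0$. Take the grid whose cells have the edges
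$\frac{\eps}{2dC}e^{-c_i\tau}v_i$, and select a point of $\Gamma$ in each of the
$O(e^{(H(a)+d\gamma)\tau})$ cells that meet $\Gamma$. Trajectories starting in the
same cell with the same control are within $\frac\eps2e^{-at}$ of each other for
$t\in[0,\tau]$. This gives \eqref{tri-ps}, respectively \eqref{tri-s}. So the
entropy for $2\eps$ is at most $H(a)+d\gamma$, where $\eps,\gamma>0$ are
arbitrary.

For the lower bound we may assume $H(a)>0$. Let $V$ be the sum of the real
generalized eigenspaces of $F$ for the eigenvalues with positive real part, and
let $\pi$ be the projection onto $V$ along the remaining ones. Then $\pi F=F\pi$
and $\det(e^{F\tau}|_V)=e^{H(a)\tau}$. With $b$ and $G_u$ as in \eqref{Gu}, the
set $e^{F\tau}G_u$ has diameter at most $2e^{a\tau}b(\tau)\le2b(0)$. Hence the
Lebesgue measure of $\pi G_u$ in $V$ is at most $C'e^{-H(a)\tau}$, with $C'$
independent of $u$ and $\tau$. By Fubini's theorem $\pi\Gamma$ has positive
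measure in $V$. It is covered by the sets $\pi G_u$, $u\in\mathcal S$, so
$\#\mathcal S$ is at least a fixed positive multiple of $e^{H(a)\tau}$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 5.1]{CH} imply those of Theorem~\ref{thm:linear}.
The conclusion $\hs=H(\alpha)$ stated there is thus correct. The conclusion
$\hps=\hs$ fails whenever $A$ has an eigenvalue with real part greater than
$-\alpha$.
\end{remark}

\subsection{An example where the bounds are attained}\label{sub:sharp}

Consider $\dot x=\lambda x+u$ in $\R^d$ with $\lambda\ge0$. Let $\Gamma$ be the
closed unit ball and $U=(\lambda+\alpha)\Gamma$. The control
$u_y(t)=-(\lambda+\alpha)e^{-\alpha t}y$ produces the trajectory $e^{-\alpha t}y$,
so \eqref{hyp-ps} and \eqref{hyp-s} hold for all $\eps>0$. Since
$\ell\equiv\lambda$ and $D\equiv\lambda d$, Theorems \ref{thm:main},
\ref{thm:exp}, and \ref{thm:lower} give
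\[
\hps=\lambda d,\qquad\hs=(\lambda+\alpha)d .
\]
Thus the upper and lower bounds coincide for both entropies. The first value
contradicts the bound $\hps\ge(\lambda+\alpha)d$ asserted by
\cite[Theorem 3.4(ii)]{CH}.

\subsection{A scalar example with unbounded control range}\label{sub:unbounded}

Let $U=\R$, $\Gamma=[-1,1]$, $\alpha=\frac12$, $M=1$, and
\[
f(x,u)=x\,g(ux),\qquad g(s):=\frac{1-s^2}{1+s^2}.
\]
Then $f_x(x,u)=g(s)+sg'(s)$ with $s=ux$. This is bounded and equals $1$ at $x=0$,
so $D(0)=1$. For the constant control $u=\sqrt3/\eps$ one has $g(ux)\le-\frac12$
whenever $|x|\ge\eps$. Hence $|\varphi(t,x,u)|\le\max\{\eps,e^{-t/2}|x|\}$, and
this single control is practically $(\tau,\eps)$-spanning for every $\tau$.
Therefore $\hps=0<D(0)$.

\section{Conclusions and open questions}\label{sec:concl}

The upper bounds of \cite[Section 3]{CH} follow from one differential inequality
for the truncated distance and a count of cubes. The results also bear on two
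questions in \cite[Section 6]{CH}.

The first asks whether $\hps$ and $\hs$ can differ for a stabilizable system. They
can, as Subsection~\ref{sub:sharp} shows. The second asks whether $\hps(\eps)$
diverges for $\eps\to0$ if the system is $\eps$-practically stabilizable for every
$\eps>0$ without being stabilizable. For a fixed compact control range it does
not, even if $\zeta$ varies with $\eps$: under \eqref{hyp-ps},
Corollary~\ref{cor:local} gives $\hps(2\eps)\le\ell(\eps)d$, and this bound does
not involve $\zeta$. We leave open the case of control ranges which grow without
bound as $\eps\to0$.

\begin{thebibliography}{99}

\bibitem{Chong} \textsc{M.~S. Chong}, \emph{Entropy for incremental stability of
nonlinear systems under disturbances}, arXiv:2209.04488, 2022.

\bibitem{Col} \textsc{F.~Colonius}, \emph{Minimal bit rates and entropy for
exponential stabilization}, SIAM J. Control Optim., 50 (2012), pp.~2988--3010.

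\bibitem{CH} \textsc{F.~Colonius and B.~Hamzi}, \emph{Entropy for practical
stabilization}, SIAM J. Control Optim., 59 (2021), pp.~2195--2222. Cited from
arXiv:2009.08187, version dated February 4, 2021.

\bibitem{CK} \textsc{F.~Colonius and C.~Kawan}, \emph{Invariance entropy for
control systems}, SIAM J. Control Optim., 48 (2009), pp.~1701--1721.

\bibitem{CDL} \textsc{G.~Crippa and C.~De Lellis}, \emph{Estimates and regularity
results for the DiPerna--Lions flow}, J. Reine Angew. Math., 616 (2008),
pp.~15--46.

\bibitem{KH} \textsc{A.~Katok and B.~Hasselblatt}, \emph{Introduction to the
Modern Theory of Dynamical Systems}, Cambridge University Press, 1995.

\bibitem{Kawan} \textsc{C.~Kawan}, \emph{Invariance Entropy for Deterministic
Control Systems. An Introduction}, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{LM} \textsc{D.~Liberzon and S.~Mitra}, \emph{Entropy and minimal bit
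rates for state estimation and model detection}, IEEE Trans. Automat. Control, 63
(2018), pp.~3330--3344.

\bibitem{NEMM} \textsc{G.~N. Nair, R.~J. Evans, I.~M.~Y. Mareels, and W.~Moran},
\emph{Topological feedback entropy and nonlinear stabilization}, IEEE Trans.
Automat. Control, 49 (2004), pp.~1585--1597.

\bibitem{SM} \textsc{H.~Sibai and E.~Mallada}, \emph{Recurrence of nonlinear
control systems: Entropy and bit rates}, arXiv:2311.07425, 2023.

\end{thebibliography}

\end{document}
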